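\documentclass[11pt,letterpaper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sur}{sur}
\newcommand{\R}{\mathbb{R}}
\newcommand{\og}{\overline{\gamma}}

\title{The Noise Stability Threshold of\\ Higher-Order Group Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Higher-order group synchronization asks for group elements on the vertices of an \(n\)-uniform hypergraph, given relative measurements on its hyperedges.
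Suppose that the good measurements have error at most \(\delta\), and that at most a fraction \(\lambda\) of the cycles through each hyperedge contain an outlier elsewhere.
Duncan and Kileel proved that message passing finds every corruption level to within \(O(\delta)\) if \(\lambda<1/(2n+1)\).
In this paper, we determine how far any method can improve this guarantee.
For \(n\ge3\) and every compact Lie group of positive dimension, error \(O(\delta)\) is possible if and only if \(\lambda\le (n-1)/n\).
Between \((n-1)/n\) and \(n/(n+1)\) the noiseless problem is still solvable, but noise is unavoidably amplified by a power of the number \(N\) of cycles.
We find this power exactly.
The minimax error is of order \(\min\{1,\delta N^{1/p+o(1)}\}\), where \(p\) solves \(\theta_p+2=1/(1-\lambda)\) and \(\theta_p\) is the growth rate of the \(p\)-energy of a simplex under repeated stellar subdivision.
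As a consequence, the mean squared error has its own threshold, \((n^2-1)/(n^2+n-1)\).
The upper bounds are attained by voting and one semidefinite program, and the instability persists when the noise is independent and has a known distribution.
\end{abstract}

\section{Introduction}

In group synchronization, unknown elements \(\{g_i^*\}_{i\in V}\) of a group \(G\) are estimated from measurements of their ratios.
Duncan and Kileel \cite{DK} introduced a higher-order version, motivated by cryo-electron microscopy and multi-view geometry, in which one measurement gives the relative positions of \(n\) elements.
Their algorithm, Cycle-Hyperedge Message Passing (CHMP), extends the pairwise method of Lerman and Shi \cite{LS}.
It estimates the corruption level of each measurement, that is, its distance from the truth.

The guarantees for CHMP depend on the outliers only through one number \(\lambda\), the largest fraction of bad cycles through a hyperedge.
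If the good measurements have error at most \(\delta\) and \(\lambda<1/(2n+1)\), then CHMP with suitable parameters estimates all corruption levels with error \(O(\delta)\), whatever the size of the hypergraph \cite[Theorem 6.3]{DK}.
In this paper, we find the largest \(\lambda\) for which any estimator has this property, and we find the rate at which the property fails beyond that value.

\subsection{Motivation and Earlier Work}

A main reason to use higher-order measurements is their redundancy.
Yet the condition \(\lambda<1/(2n+1)\) becomes stricter as \(n\) grows, a drawback discussed in \cite[Section 6.4]{DK}.
A median over the cycles through a hyperedge handles any \(\lambda<1/2\), so the real question is what happens when most cycles are bad.
There a hyperedge may have several plausible values, and the choice between them may depend on distant parts of the hypergraph.
Exact data can be propagated over any distance, but noisy data cannot.
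The limit of stable recovery therefore need not be the limit of exact recovery, and we show that the two differ.

The closest results are the bounded noise theorems of \cite{DK} and, for graphs, \cite{LS}.
Guarantees under adversarial corruption for longer cycles in graphs are given in \cite{LSL}.
These are sufficient conditions for particular algorithms.
We know of no earlier lower bound on noise amplification in this model.

Several of our tools come from elsewhere.
Voting was applied to common lines in \cite{SCSCS}, and our semidefinite program is a constrained form of the standard relaxation \cite{Singer}.
For \(n=3\), the subdivisions that we use are the Apollonian networks \cite{AHAS}.
Defining a critical exponent through the growth of discrete \(p\)-energies is familiar in analysis on fractals \cite{HPS,Kigami}.
The lower bound is similar in spirit to the staircase constructions that limit gradient integrability for elliptic equations \cite{Faraco}.
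The removal of unwanted cycles adapts the conformal covers of Hodkinson and Otto \cite{HO}, and the passage to independent noise uses a contamination argument of Chen, Gao and Ren \cite{CGR}.

\subsection{Contribution of This Work}

Our results, stated in Theorem \ref{thm:main} and Corollary \ref{cor:mean}, are as follows.
\\
\textbf{A sharp stability threshold:} For \(n\geq 3\) and groups such as \(SO(2)\) and \(SO(3)\), error \(O(\delta)\) is possible exactly when \(\lambda\le(n-1)/n\).
\\
\textbf{The exact amplification exponent:} For every \(\lambda\) between \((n-1)/n\) and \(n/(n+1)\), we prove upper and lower bounds with the same power of the number \(N\) of cycles.
For triples, the threshold is \(2/3\).
At \(\lambda=8/11\), noise of size \(N^{-1/2+o(1)}\) forces a constant error, while polynomially smaller noise gives a vanishing error.
\\
\textbf{Thresholds for averaged errors:} Each \(q\)-th power mean of the errors has a different threshold, and a single algorithm attains all of them.

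\section{Problem Setup}

Section \ref{subsec:model} recalls the model of \cite{DK}, and Section \ref{subsec:minimax} defines the minimax error.
Throughout, \(n\ge3\) is fixed.

\subsection{Measurements and Cycles}\label{subsec:model}

Let \(G\) be a compact group with a bi-invariant metric \(d_G\).
Let \(d_{n-1}\le 1\) be a metric on \(G^{n-1}\) such that, for some \(\kappa\ge1\),
\begin{equation}\label{eq:metric}
 \frac{1}{(n-1)\kappa}\sum_{i=1}^{n-1} d_G(a_i,b_i)\le d_{n-1}(a,b)\le \kappa\max_i d_G(a_i,b_i).
\end{equation}
The usual normalized product metrics have \(\kappa=1\).
We call \(G\) a \textit{matrix group} if it is a closed subgroup of \(O(d)\) of positive dimension and \(d_G(g,g')=\|g-g'\|\), where \(\|\cdot\|\) is the Frobenius norm.
Every compact Lie group of positive dimension has this form.
Geodesic and Frobenius distances are equivalent, so the metrics \(d_{n-1}\) used in \cite{DK} for \(SO(2)\) and \(SO(3)\) are included.

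Let \(\mathcal H(V,H)\) be a finite connected \(n\)-uniform hypergraph with a ground truth \(\{g_v^*\}_{v\in V}\), and write \(g^*_{uv}=g_u^*(g_v^*)^{-1}\).
Each hyperedge \(h=\{i_1,\dots,i_n\}\) carries a measurement \(\og_h\in G^{n-1}\) of
\(\og_h^*=(g^*_{i_1i_2},\dots,g^*_{i_{n-1}i_n})\).
Its \textit{corruption level} is \(s_h^*=d_{n-1}(\og_h,\og_h^*)\).
Multiplying and inverting consecutive entries of \(\og_h\) gives a ratio \(\gamma_h(u,v)\) for all \(u,v\in h\).
Even when \(h\) is an outlier, these ratios satisfy
\begin{equation}\label{eq:cocycle}
 \gamma_h(u,v)\gamma_h(v,w)=\gamma_h(u,w).
\end{equation}

A \textit{cycle} is a set of \(n+1\) vertices all of whose \(n\)-subsets are hyperedges, and \(\mathcal C\) is the set of all cycles.
This is the set \(\mathcal C^{n-1}_{n+1}\) of \cite{DK} with the cyclic order forgotten, which does not change any of the fractions below.
Write \(N_C\) for the hyperedges of a cycle \(C\), and \(N_h\) for the cycles containing \(h\).

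\begin{definition}[\((\lambda,\delta)\)-Instance]
The data above form a \textbf{\((\lambda,\delta)\)-instance} if there is a set \(H_g\subseteq H\) of good hyperedges with the following properties.
Every \(h\in H_g\) has \(s_h^*\le\delta\).
For every \(h\in H\), the set \(N_h\) is nonempty, and at least \((1-\lambda)|N_h|\) of its cycles are \textbf{good for \(h\)}, meaning that \(N_C\setminus\{h\}\subseteq H_g\).
\end{definition}

\subsection{The Minimax Error}\label{subsec:minimax}

An \textit{estimator} is any map from the hypergraph, the measurements, \(\lambda\) and \(\delta\) to numbers \(\{\widehat s_h\}_{h\in H}\).
Its running time is not restricted.

\begin{problem}[Stable Higher-Order Synchronization]
Determine
\[
 R(\lambda,\delta,N)=\inf_{\widehat s}\ \sup\ \max_{h\in H}|\widehat s_h-s_h^*|,
\]
where the supremum is over all \((\lambda,\delta)\)-instances with at most \(N\) cycles.
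\end{problem}

For \(1<q<\infty\), define \(R_q(\lambda,\delta,N)\) in the same way, with the maximum replaced by
\begin{equation}\label{eq:mean}
 \Bigg(\frac{1}{(n+1)|\mathcal C|}\sum_{h\in H}|N_h|\,|\widehat s_h-s_h^*|^q\Bigg)^{1/q}.
\end{equation}
This is the \(q\)-th power mean of the error at a random hyperedge of a random cycle.
Below, \(c\) and \(K\) denote positive constants that may change between statements.
They may depend on \(n\), \(G\), \(\kappa\), \(\lambda\) and the exponents involved, but not on the hypergraph, \(N\) or \(\delta\).

\section{Higher-Order Stability}

Section \ref{subsec:energy} introduces the constants that govern the minimax error.
Section \ref{subsec:main} states the main theorem.

\subsection{The Energy of a Subdivided Simplex}\label{subsec:energy}

For \(x\in\R^n\), let \(\osc(x)=\max_i x_i-\min_i x_i\), and let \(x^{i,w}\) be \(x\) with its \(i\)-th entry replaced by \(w\).
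We say that \textit{inserting} \(w\) into \(x\) produces the \textit{children} \(x^{1,w},\dots,x^{n,w}\).
If \(x\) lists the values of a function on a hyperedge, and \(w\) is its value at the remaining vertex of a cycle, then the children list its values on the other hyperedges of the cycle.

\begin{definition}[Subdivision Energy]
For \(1\le p<\infty\), the \textbf{subdivision energies} are
\begin{equation}\label{eq:energy}
 E_0(x)=\osc(x)^p,\qquad E_{k+1}(x)=\inf_{w\in\R}\sum_{i=1}^n E_k(x^{i,w}).
\end{equation}
\end{definition}

By induction on \(k\), the function \(E_k^{1/p}\) is a permutation invariant seminorm that vanishes on constant vectors.
Also by induction, \(E_k\) does not increase when a \(1\)-Lipschitz map \(\R\to\R\) is applied to every entry.
Applying the projection onto \([\min x,\max x]\) shows that the infimum in \eqref{eq:energy} is attained in this interval.
Repeatedly inserting such minimizers gives an \textit{optimal tree} of depth \(k\) with root \(x\).
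In this tree \(\osc\) does not increase from parent to child, and the sum of \(\osc^p\) over the \(n^k\) leaves is \(E_k(x)\).

\begin{proposition}\label{prop:theta}
There is a number \(\theta_p\) such that, for all \(k\) and \(x\),
\begin{equation}\label{eq:twosided}
 (2n)^{-p}\,\theta_p^k\osc(x)^p\le E_k(x)\le (2n)^p\,\theta_p^k\osc(x)^p .
\end{equation}
\end{proposition}

\begin{proof}
Let \(u_k\) and \(v_k\) be the minimum and maximum of \(E_k\) on \(\{\osc=1\}\).
The recursion \eqref{eq:energy} is monotone and homogeneous, so \(u_{k+l}\ge u_ku_l\) and \(v_{k+l}\le v_kv_l\).
Some child keeps both extreme entries, so \(u_k\ge1\).
Let \(\osc(x)=1\), and let \(e_1,\dots,e_n\) be the standard basis.
Subtracting from \(x\) the vector obtained by swapping its extreme entries gives some \(e_i-e_j\).
Hence \(E_k(e_1-e_2)\le 2^pE_k(x)\).
Conversely, up to a constant vector, \(x\) is a combination of the vectors \(e_i-e_n\) with coefficients in \([-1,1]\).
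Hence \(E_k(x)\le n^pE_k(e_1-e_2)\), and therefore
\begin{equation}\label{eq:uv}
 v_k\le(2n)^pu_k .
\end{equation}
By Fekete's lemma, \(u_k^{1/k}\) and \(v_k^{1/k}\) have a common limit \(\theta_p\), and \(u_k\le\theta_p^k\le v_k\).
\end{proof}

One elementary inequality will be used twice.
For any pseudometric on the vertices of a cycle \(C\), and any \(h\in N_C\),
\begin{equation}\label{eq:diam}
 \sum_{h'\in N_C\setminus\{h\}}\diam(h')^p\ \ge\ (n-2+2^{1-p})\diam(h)^p .
\end{equation}
Indeed, let \(u,v\) attain the diameter of \(h\), and let \(w\) be the vertex of \(C\) outside \(h\).
Then \(n-2\) of the hyperedges \(h'\) contain both \(u\) and \(v\).
The other two contain \(\{u,w\}\) and \(\{w,v\}\), so their diameters add up to at least \(\diam(h)\).

\begin{proposition}\label{prop:values}
The function \(p\mapsto\theta_p\) is continuous and strictly decreasing on \([1,\infty)\), and
\[
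 \theta_1=n-1,\qquad \theta_2=n-1-\frac1n,\qquad \lim_{p\to\infty}\theta_p=n-2 .
\]
\end{proposition}

The proof is in Appendix \ref{app:proofs}.

\subsection{The Stability Threshold}\label{subsec:main}

Define
\[
 \lambda_p=1-\frac{1}{\theta_p+2}.
\]
By Proposition \ref{prop:values}, each \(\lambda\) strictly between \((n-1)/n\) and \(n/(n+1)\) equals \(\lambda_p\) for exactly one \(p\in(1,\infty)\).

\begin{theorem}\label{thm:main}
Let \(n\ge3\).
\begin{enumerate}
\item[(a)] If \(\lambda\le (n-1)/n\), then \(R(\lambda,\delta,N)\le 50(n-1)\kappa^2\delta\) for every compact group and every \(N\).
\item[(b)] Let \(G\) be a matrix group, let \(\lambda=\lambda_p\) with \(1<p<\infty\), and let \(\eta>0\).
There are \(c,K,N_0\) such that, for all \(N\ge N_0\) and \(\delta\ge0\),
\[
 c\min\{1,\delta N^{1/p-\eta}\}\le R(\lambda,\delta,N)\le K\min\{1,\delta N^{1/p+\eta}\}.
\]
\end{enumerate}
In particular, for a matrix group, \(R(\lambda,\delta,N)=O(\delta)\) uniformly in \(N\) if and only if \(\lambda\le(n-1)/n\).
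\end{theorem}

The last assertion follows from (a) and (b), since \(R\) is nondecreasing in \(\lambda\).
The upper bounds are proved in Section \ref{sec:analysis} and the lower bound in Section \ref{sec:lower}.
The upper bound in (b) vanishes at \(\delta=0\), so the instability is not caused by an ambiguity in the noiseless problem.

\begin{corollary}\label{cor:mean}
Let \(G\) be a matrix group and \(1<q<\infty\).
If \(\lambda<\lambda_q\), then \(R_q(\lambda,\delta,N)\le K\delta\).
If \(\lambda=\lambda_p\) with \(1<p<q\), then
\[
 \sup_{\delta>0}R_q(\lambda,\delta,N)/\delta=N^{1/p-1/q+o(1)}.
\]
In particular, the threshold for the root mean squared error is \(\lambda_2=(n^2-1)/(n^2+n-1)\).
\end{corollary}

The proof is in Section \ref{subsec:finish}. Table \ref{tbl} compares the thresholds.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
\(n\) & CHMP guarantee \cite{DK} & maximum error & mean squared error & \(\lim_{p\to1}\lambda_p\)\\ \hline
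3 & \(1/7\) & \(2/3\) & \(8/11\) & \(3/4\)\\ \hline
4 & \(1/9\) & \(3/4\) & \(15/19\) & \(4/5\)\\ \hline
5 & \(1/11\) & \(4/5\) & \(24/29\) & \(5/6\)\\ \hline
\end{tabular}
\caption{The known sufficient bound on \(\lambda\), two sharp stability thresholds, and the end of the range covered by Theorem \ref{thm:main}(b).}
\label{tbl}
\end{table}

\section{Voting over Cycles}\label{sec:algorithm}

Section \ref{subsec:votes} finds hyperedges whose true value can be read from their own cycles.
Section \ref{subsec:alg} extends these values to the other hyperedges.
Fix a \((\lambda,\delta)\)-instance, and put
\[
 \alpha=1-\lambda,\qquad \varepsilon=(n-1)\kappa\delta .
\]
By \eqref{eq:metric} and bi-invariance, \(d_G(\gamma_h(u,v),g^*_{uv})\le\varepsilon\) whenever \(u,v\in h\in H_g\).

\subsection{Using Votes to Find Trusted Hyperedges}\label{subsec:votes}

For arrays \(x,y\) of group elements indexed by the ordered pairs of distinct vertices of a hyperedge, let \(D(x,y)=\max_{u,v}d_G(x(u,v),y(u,v))\).
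Two hyperedges \(h,h'\) \textit{agree} if \(d_G(\gamma_h(u,v),\gamma_{h'}(u,v))\le2\varepsilon\) for all \(u,v\in h\cap h'\).

\begin{definition}[Vote and Blame]
A cycle \(C\) \textbf{votes} on \(h\in N_C\) if its other \(n\) hyperedges agree pairwise.
Its vote is the array \(x(u,v)=\gamma_{h'}(u,v)\), where for each pair \(u,v\in h\) we fix any \(h'\in N_C\setminus\{h\}\) containing that pair.
The cycle \textbf{blames} \(h\) if it votes on \(h\) and \(D(x,\gamma_h)>10\varepsilon\).
\end{definition}

The next lemma is where higher-order measurements help: a cycle can locate a single outlier among its hyperedges.

\begin{lemma}\label{lem:blame}
A cycle that blames \(h\) votes on no other hyperedge.
\end{lemma}

\begin{proof}
Suppose that \(C\) votes on both \(h\) and \(h'\ne h\).
Then every pair of its hyperedges agrees, except possibly \(\{h,h'\}\).
To show that \(C\) does not blame \(h\), it suffices to prove \(d_G(\gamma_h(u,v),\gamma_{h'}(u,v))\le10\varepsilon\) for distinct \(u,v\in h\cap h'\).
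Let \(a\in h\setminus h'\) and \(a'\in h'\setminus h\), and put \(f=C\setminus\{v\}\) and \(f'=C\setminus\{u\}\).
Write \(\approx_t\) for distance at most \(t\).
By \eqref{eq:cocycle} and bi-invariance,
\begin{align*}
 \gamma_h(u,v)=\gamma_h(u,a)\gamma_h(a,v)
 &\approx_{4\varepsilon}\gamma_f(u,a)\gamma_{f'}(a,v)\\
 &=\gamma_f(u,a')\,\gamma_f(a',a)\gamma_{f'}(a,a')\,\gamma_{f'}(a',v)\\
 &\approx_{2\varepsilon}\gamma_f(u,a')\gamma_{f'}(a',v)\\
 &\approx_{4\varepsilon}\gamma_{h'}(u,a')\gamma_{h'}(a',v)=\gamma_{h'}(u,v).\qedhere
\end{align*}
\end{proof}

\begin{definition}[Trusted Hyperedge]
A vote \(x\) on \(h\) is \textbf{popular} if at least \(\alpha|N_h|\) cycles cast votes on \(h\) within distance \(2\varepsilon\) of \(x\).
The hyperedge \(h\) is \textbf{trusted} if all its popular votes are within distance \(24\varepsilon\) of one another.
The set of trusted hyperedges is \(H_t\).
\end{definition}

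Each cycle that is good for \(h\) casts a vote within \(\varepsilon\) of the true ratios, and so these votes are popular.
For \(h\in H_t\), let \(\widehat\gamma_h\) be any popular vote.
Then
\begin{equation}\label{eq:trusted}
 d_G(\widehat\gamma_h(u,v),g^*_{uv})\le25\varepsilon\qquad\text{for distinct }u,v\in h\in H_t .
\end{equation}
The following inequality shows that the trusted hyperedges control the others.

\begin{proposition}\label{prop:count}
Let \(\theta\ge0\) and \(F:H\to[0,\infty)\) satisfy \(\sum_{h'\in N_C\setminus\{h\}}F(h')\ge\theta F(h)\) for all \(C\in\mathcal C\) and \(h\in N_C\).
Then
\[
 \big((\theta+2)\alpha-1\big)\sum_{h\notin H_t}|N_h|F(h)\le\sum_{h\in H_t}|N_h|F(h).
\]
\end{proposition}

\begin{proof}
Let \(h\notin H_t\).
It has popular votes \(x,y\) with \(D(x,y)>24\varepsilon\).
No vote is within \(2\varepsilon\) of both, so at least \(2\alpha|N_h|\) cycles vote on \(h\).
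By Lemma \ref{lem:blame}, at most \((1-2\alpha)|N_h|\) cycles in \(N_h\) blame another hyperedge.
Also, one of \(x,y\) is at distance more than \(12\varepsilon\) from \(\gamma_h\), so at least \(\alpha|N_h|\) cycles blame \(h\).
Now sum the hypothesis over all pairs \((C,h)\) such that \(C\) blames \(h\).
Each cycle occurs at most once, so
\[
 \theta\alpha\sum_{h\notin H_t}|N_h|F(h)\le(1-2\alpha)\sum_{h\notin H_t}|N_h|F(h)+\sum_{h\in H_t}|N_h|F(h).\qedhere
\]
\end{proof}

\subsection{The Algorithm}\label{subsec:alg}

Let \(\Gamma\) be the graph on \(V\) in which two vertices are adjacent if they lie in a common trusted hyperedge.
For a matrix group, we also look for matrices \(X_v\in\R^{d\times d|V|}\) such that
\begin{equation}\label{eq:sdp}
 X_vX_v^T=I\quad(v\in V),\qquad \|X_u-\widehat\gamma_h(u,v)X_v\|\le25\varepsilon\quad(u\ne v\text{ in }h\in H_t).
\end{equation}
After squaring, these constraints are linear in the positive semidefinite block matrix \((X_uX_v^T)_{u,v}\).
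By \eqref{eq:trusted}, they are satisfied by the matrices \(g_v^*\) padded with zeros.

\begin{algorithm}[htb]
\caption{Estimation from Trusted Hyperedges}\label{alg}
\begin{algorithmic}
\REQUIRE Hypergraph \(\mathcal H(V,H)\), measurements \(\{\og_h\}_{h\in H}\), parameters \(\lambda,\delta\).
\STATE Compute all votes, the set \(H_t\), and \(\{\widehat\gamma_h\}_{h\in H_t}\).
\IF{\(\lambda\le(n-1)/n\)}
\STATE For \(u,v\) in a common hyperedge, let \(\widehat g_{uv}\) be the product of trusted ratios \(\widehat\gamma_h\) along a shortest path from \(u\) to \(v\) in \(\Gamma\).
\ELSE
\STATE Solve \eqref{eq:sdp}, and let \(\widehat g_{uv}\) be a point of \(G\) nearest to \(X_uX_v^T\).
\ENDIF
\ENSURE \(\widehat s_h=d_{n-1}\big(\og_h,(\widehat g_{i_1i_2},\dots,\widehat g_{i_{n-1}i_n})\big)\) for each \(h=\{i_1,\dots,i_n\}\).
\end{algorithmic}
\end{algorithm}

The method is stated in Algorithm \ref{alg}.
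Once the cycles are listed, the voting takes \(O(\sum_h|N_h|^2)\) group operations and distance evaluations.
By the triangle inequality and \eqref{eq:metric}, the output satisfies
\begin{equation}\label{eq:output}
 |\widehat s_h-s_h^*|\le\kappa\max_{u\neq v\in h}d_G(\widehat g_{uv},g^*_{uv}).
\end{equation}
We bound the right side, so the guarantees below also apply to the relative positions inside every hyperedge.

\section{Analysis of the Algorithm}\label{sec:analysis}

Section \ref{subsec:stable} proves Theorem \ref{thm:main}(a).
Section \ref{subsec:above} proves the upper bound in Theorem \ref{thm:main}(b).

\subsection{Uniform Stability up to the Threshold}\label{subsec:stable}

\begin{theorem}\label{thm:stable}
If \(\lambda\le(n-1)/n\), then Algorithm \ref{alg} satisfies \(\max_h|\widehat s_h-s_h^*|\le50(n-1)\kappa^2\delta\).
\end{theorem}

\begin{proof}
Give \(V\) the metric \(\min\{3,\operatorname{dist}_\Gamma\}\), in which every trusted hyperedge has diameter \(1\).
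By \eqref{eq:diam}, Proposition \ref{prop:count} applies to \(F(h)=\diam(h)^p\) with \(\theta=n-2+2^{1-p}\).
Since \(\alpha\ge1/n\), it gives
\[
 \frac{2^{1-p}}{n}\diam(h)^p\le(n+1)|\mathcal C|\qquad\text{for all }h\notin H_t\text{ and }p\ge1 .
\]
Letting \(p\to\infty\) shows that \(\diam(h)\le2\).
Thus each \(\widehat g_{uv}\) is a product of at most two ratios satisfying \eqref{eq:trusted}, and its error is at most \(50\varepsilon\).
Now apply \eqref{eq:output}.
\end{proof}

\subsection{Moment Bounds above the Threshold}\label{subsec:above}

\begin{theorem}\label{thm:moment}
Let \(G\) be a matrix group, \(1<p<\infty\), and \(\lambda<\lambda_p\).
Then Algorithm \ref{alg} satisfies
\[
 \sum_{h\in H}|N_h|\,|\widehat s_h-s_h^*|^p\le K\delta^p|\mathcal C| .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:stable}, we may assume \(\lambda>(n-1)/n\).
Choose \(0<\theta<\theta_p\) with \((\theta+2)\alpha>1\).
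By \eqref{eq:twosided}, there is \(k\ge1\) with \(E_k\ge\theta^kE_0\).
The symmetric function \(\Psi=\sum_{j=0}^{k-1}\theta^{-j}E_j\) lies between \(\osc^p\) and a constant multiple of \(\osc^p\).
For all \(x\) and \(w\),
\[
 \sum_{i=1}^n\Psi(x^{i,w})\ge\sum_{j=0}^{k-1}\theta^{-j}E_{j+1}(x)=\theta\big(\Psi(x)-E_0(x)+\theta^{-k}E_k(x)\big)\ge\theta\Psi(x).
\]
Hence, for any \(\varphi:V\to\R\), Proposition \ref{prop:count} applies to \(F(h)=\Psi(\varphi|_h)\).
It gives
\begin{equation}\label{eq:poincare}
 \sum_{h\in H}|N_h|\osc(\varphi|_h)^p\le K\sum_{h\in H_t}|N_h|\osc(\varphi|_h)^p .
\end{equation}

Put \(Y_v=(g_v^*)^TX_v\) and \(r_h=\max_{u,v\in h}\|Y_u-Y_v\|\).
For distinct \(u,v\in h\in H_t\), equations \eqref{eq:trusted} and \eqref{eq:sdp} give \(\|Y_u-Y_v\|=\|X_u-g^*_{uv}X_v\|\le50\varepsilon\).
Apply \eqref{eq:poincare} to \(\varphi(v)=\langle Y_v,\xi\rangle\), where \(\xi\) is a standard Gaussian matrix.
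If \(m_p\) is the \(p\)-th absolute moment of a standard Gaussian variable, then
\[
 m_pr_h^p\le\mathbb E\osc(\varphi|_h)^p\le n^2m_pr_h^p .
\]
Taking expectations therefore yields \(\sum_h|N_h|r_h^p\le K\varepsilon^p|\mathcal C|\), with a new constant \(K\).
Finally,
\[
 \|X_uX_v^T-g^*_{uv}\|=\|(Y_u-Y_v)Y_v^T\|\le\|Y_u-Y_v\| .
\]
Passing to a nearest point of \(G\) at most doubles this error, so \eqref{eq:output} gives \(|\widehat s_h-s_h^*|\le2\kappa r_h\).
\end{proof}

For \(\lambda=\lambda_p\), apply Theorem \ref{thm:moment} with an exponent \(p'\in(1,p)\) such that \(1/p'\le1/p+\eta\).
Each term is at most the whole sum, so \(\max_h|\widehat s_h-s_h^*|\le K\delta N^{1/p+\eta}\).
The error is also at most \(1\).
This is the upper bound in Theorem \ref{thm:main}(b).

\section{Hypergraphs That Amplify Noise}\label{sec:lower}

In this section we construct measurements with two distant explanations.
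The construction does not involve the group.
Its hypergraphs are \textit{partite}: the vertices are divided into parts \(0,\dots,n\), and each hyperedge meets all parts but one.
Each cycle then has one vertex in every part.
Every vertex has a real \textit{height}, and \(\osc(h)\) denotes the oscillation of the heights on \(h\).
Given \(\sigma\in(0,1)\), a hyperedge is \textit{short} if \(\osc(h)\le\sigma\).

\begin{theorem}\label{thm:example}
Let \(1<p<\infty\) and \(\lambda_p<\lambda<1\).
There is a constant \(K\) such that, for every \(\sigma\in(0,1)\), there is a connected partite \(n\)-uniform hypergraph with heights in \([0,1]\) and a red and blue coloring of its hyperedges, with the following properties.
\begin{enumerate}
\item[(i)] There are at most \(K\sigma^{-p}\) cycles, and \(1\le|N_h|\le K\) for every \(h\).
\item[(ii)] Some red hyperedge \(h_0\) has \(\osc(h_0)=1\).
\item[(iii)] For every \(h\) and each of the two colors, there are at least \((1-\lambda)|N_h|\) cycles in \(N_h\) in which every hyperedge other than \(h\) is short or has that color.
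\end{enumerate}
\end{theorem}

Section \ref{subsec:weighted} builds a weighted hypergraph from optimal trees.
Section \ref{subsec:colors} replaces the weights by colored cycles and proves Theorem \ref{thm:example}.
Section \ref{subsec:finish} deduces the lower bounds, and Section \ref{subsec:random} treats independent noise.

\subsection{A Weighted Construction}\label{subsec:weighted}

Fix \(\theta>0\).
A \textit{weighting} is a finitely supported function \(b(C,h)\ge0\) of the pairs with \(h\in N_C\), and its \textit{mass} is the sum of its values.
One should think of \(b(C,h)\) as the number of copies of \(C\) that blame \(h\).
Define
\[
 \operatorname{in}(h)=\sum_{C\in N_h}b(C,h),\qquad
 \operatorname{out}(h)=\sum_{C\in N_h}\ \sum_{h'\in N_C\setminus\{h\}}b(C,h'),
\]
and call \(\sur_b(h)=\theta\operatorname{in}(h)-\operatorname{out}(h)\) the \textit{surplus} of \(h\).

For \(S\subseteq\R\), let \(\mathcal K_S\) be the complete partite hypergraph on \(\{0,\dots,n\}\times S\), where the vertex \((i,x)\) has part \(i\) and height \(x\).
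Inserting \(w\) into a hyperedge of \(\mathcal K_S\) means adding the vertex of height \(w\) in the missing part.
This gives a cycle whose other hyperedges carry, up to order, the children defined in Section \ref{subsec:energy}.

\begin{lemma}\label{lem:filling}
Let \(\theta>\theta_p\).
There is a constant \(A\) with the following property.
For every hyperedge \(f\) of \(\mathcal K_\R\), there is a weighting \(b\) of mass at most \(A\osc(f)^p\), using only heights between the extreme heights of \(f\), such that
\[
 \sur_b(h)\ge\mathbf 1_{\{h=f\}}\qquad\text{whenever }\osc(h)>1 .
\]
\end{lemma}

\begin{proof}
Since \(\theta>n-2\), the number \(c_0=n^2/(\theta-n+2)\) is positive.
Fix \(k\) so large that \(nc_0(2n)^p(\theta_p/\theta)^k\le1/2\), and put
\[
 c_1=\sum_{j=0}^{k-1}n^j\theta^{-j-1}+n^k\theta^{-k}c_0,\qquad A=2c_1 .
\]
We prove the claim for \(\osc(f)\le2^i\) by induction on \(i\).
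If \(\osc(f)\le1\), take \(b=0\).

Otherwise, start with an optimal tree of depth \(k\) rooted at \(f\), and continue it below each node \(y\) of depth \(k\) as follows.
Always insert the midpoint of the extreme heights of \(y\).
Stop at a node once at most one of the \(n\) original entries of \(y\) has not been replaced.
The resulting tree is infinite, but it uses finitely many heights.
Each leaf \(z\) below \(y\) has \(\osc(z)\le\osc(y)/2\le\osc(f)/2\).

For each internal node \(h\) of depth \(j\), add \(\theta^{-j-1}\) to \(b_0(C,h)\), where \(C\) is the cycle formed at that node.
Exactly \(n-2\) children keep a given pair of entries, so there are at most \(n^2(n-2)^j\) internal nodes at distance \(j\) below \(y\).
Thus the subtree of \(y\) contributes at most \(\theta^{-k}c_0\), and \(b_0\) has mass at most \(c_1\).
Put \(\omega_z=\theta^{-\operatorname{depth}(z)}\) for each leaf \(z\).
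This is the weight added at the parent of \(z\), so the leaves below \(y\) satisfy \(\sum_z\omega_z\le nc_0\theta^{-k}\).

An internal node of depth \(j\) contributes \(\theta^{-j}\) to the surplus of its hyperedge.
A node of depth \(j\ge1\) contributes \(-\theta^{-j}\) through the cycle of its parent.
All sums converge absolutely, and hence
\[
 \sur_{b_0}(h)=\mathbf 1_{\{h=f\}}-\sum_{z\text{ leaf}}\omega_z\mathbf 1_{\{h=z\}} .
\]
The leaves represent finitely many hyperedges.
Let \(b_z\) be the weighting given by the induction hypothesis for each of them, and set \(b=b_0+\sum_z\omega_zb_z\).
This weighting has the required surplus.
By \eqref{eq:twosided}, its mass is at most
\[
 c_1+A\,nc_0\theta^{-k}\sum_{y}\osc(y)^p\le c_1+A\,nc_0(2n)^p(\theta_p/\theta)^k\osc(f)^p\le A\osc(f)^p .\qedhere
\]
\end{proof}

A small mass does not yet imply a small number of cycles, because many weights may be tiny.
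To control the number of cycles, we round the heights at one fixed scale and then repeat the resulting finite pieces.

\begin{lemma}\label{lem:blocks}
Let \(p>1\), and let \(\theta>\theta_p\) be rational.
There are a constant \(K\) and a finite set \(W\subset\mathbb Q\) such that the following holds for every \(\sigma\in(0,1)\).
There is a partite hypergraph \(\mathcal X\) with heights in \([0,1]\), and a weighting with values in \(W\), such that:
\begin{enumerate}
\item[(i)] there are at most \(K\sigma^{-p}\) cycles, and each hyperedge lies in at most \(K\) of them;
\item[(ii)] some hyperedge of oscillation \(1\) has positive surplus;
\item[(iii)] each hyperedge has nonnegative surplus, or lies only in cycles whose hyperedges are all short.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity, choose \(p'\in(1,p)\) with \(\theta>\theta_{p'}\), and let \(A\) be given by Lemma \ref{lem:filling} for \(p'\).
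Let \(L\ge2\) be an integer.
In \(\mathcal K_{\{0,\dots,L\}}\), call a hyperedge an \textit{entrance} if its set of heights is \(\{0,L\}\), and an \textit{exit} if its oscillation is at most \(1\).

For each entrance \(f\), take the weighting of Lemma \ref{lem:filling} and round every height down to an integer, adding the weights of pairs that become equal.
Surpluses add under this operation.
A hyperedge whose rounded oscillation is at least \(2\) had oscillation greater than \(1\).
We thus obtain a weighting \(b_f\) of \(\mathcal K_{\{0,\dots,L\}}\), of mass at most \(\lceil AL^{p'}\rceil\), with \(\sur_{b_f}(h)\ge\mathbf 1_{\{h=f\}}\) unless \(h\) is an exit.
These conditions define a nonempty rational polyhedron, so we may take \(b_f\) to be rational.

Define the \textit{deficit} of an exit \(h\) to be \(\lceil\max\{0,-\sur_{b_f}(h)\}\rceil\).
There are at most \((n+1)2^nL\) exits, and \(\sum_h\operatorname{out}(h)\) is \(n\) times the mass.
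The deficits therefore add up to at most
\[
 n\lceil AL^{p'}\rceil+(n+1)2^nL\le L^p ,
\]
where we now fix \(L\) large enough for the last inequality.

A \textit{block} is a copy of \(\mathcal K_{\{0,\dots,L\}}\) with a chosen entrance \(f\), the weighting \(b_f\), and heights rescaled by an increasing affine map.
Let \(t=\lceil\log_L(1/\sigma)\rceil\).
Begin with one block, of generation \(1\), whose heights span \([0,1]\).
To each exit \(h\) of a block of generation \(j\), attach as many new pieces as its deficit, according to the following rule.
\begin{itemize}
\item If \(j<t\) and \(\osc(h)>0\), each piece is a block of generation \(j+1\).
Its heights span the interval between the two heights of \(h\).
Its chosen entrance has the same parts and heights as \(h\) and is identified with \(h\).
All its other vertices are new.
\item Otherwise \(\osc(h)\le L^{-t}\le\sigma\).
Each piece is then a single cycle \(C\), made of \(h\) and a new vertex at one of the heights of \(h\).
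Its only nonzero weight is \(b(C,h)=1/\theta\).
\end{itemize}

Let \(\mathcal X\) be the result.
Every cycle of \(\mathcal X\) lies in exactly one piece, counting the first block as a piece.
To see this, attach the pieces one at a time.
Every new hyperedge contains a new vertex.
Any two vertices of a cycle lie in a common hyperedge, so a cycle containing a new vertex lies inside the new piece.

It follows that surpluses add over the pieces.
Each piece attached to an exit contributes at least \(1\) to its surplus, so all exits end with nonnegative surplus.
Negative surplus can occur only at the new hyperedges of a single-cycle piece, and all hyperedges of such a piece are short.
This proves (iii), and the chosen entrance of the first block gives (ii).
There are at most \(\sum_{j=0}^tL^{pj}\le2L^p\sigma^{-p}\) pieces, each with at most \((L+1)^{n+1}\) cycles.
An entrance is not an exit of its own block, so each hyperedge lies in at most \(1+L^p\) pieces.
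This proves (i).
Finally, the weights are \(0\), \(1/\theta\), and the values of the finitely many \(b_f\).
\end{proof}

\subsection{From Weights to Colored Cycles}\label{subsec:colors}

The ratio \(\lambda\) counts all cycles of the hypergraph, each with weight one.
We must therefore realize prescribed multiplicities without creating other cycles.
The next lemma does so at the cost of a constant factor in size.

\begin{lemma}\label{lem:unweight}
For every integer \(\Delta\) there are integers \(M,K\ge1\) with the following property.
Let \(\mathcal X\) be a finite partite hypergraph in which each hyperedge lies in at most \(\Delta\) cycles.
Let \(\mu(C,\chi)\in\{0,\dots,\Delta\}\) be given for each cycle \(C\) and each red and blue coloring \(\chi\) of \(N_C\).
Then there is a colored partite hypergraph \(\mathcal H\), and a part-preserving vertex map \(\pi:\mathcal H\to\mathcal X\) sending hyperedges to hyperedges, such that:
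\begin{enumerate}
\item[(i)] \(\mathcal H\) has at most \(K\) times as many cycles as \(\mathcal X\);
\item[(ii)] every hyperedge of \(\mathcal X\) has preimages of both colors;
\item[(iii)] if \(h\) is a hyperedge of \(\mathcal H\), \(C\in N_{\pi(h)}\), and \(\chi\) gives \(\pi(h)\) the color of \(h\), then exactly \(M\mu(C,\chi)\) cycles in \(N_h\) map to \(C\) and are colored according to \(\chi\).
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:proofs}.

\begin{proof}[Proof of Theorem \ref{thm:example}]
Since \(\lambda>\lambda_p\), there is a rational \(\theta>\theta_p\) with \(1/(\theta+2)\ge1-\lambda\).
Take \(\mathcal X\) and \(b\) from Lemma \ref{lem:blocks}, and define
\[
 \mu(C,\chi)=Q\cdot
 \begin{cases}
 \sum_{f\in N_C}b(C,f) & \text{if \(\chi\) is constant},\\
 (1+\theta)\,b(C,f) & \text{if \(f\) is the only hyperedge of its color},\\
 0 & \text{otherwise}.
 \end{cases}
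\]
Here the positive integer \(Q\) clears denominators.
Both \(Q\) and an upper bound on \(\mu\) can be chosen independently of \(\sigma\).
Let \(\mathcal H\) be given by Lemma \ref{lem:unweight}, with heights pulled back by \(\pi\).

Let \(h\) be a hyperedge of \(\mathcal H\), and write \(a=\operatorname{in}(\pi(h))\) and \(a'=\operatorname{out}(\pi(h))\).
In units of \(MQ\), the cycles in \(N_h\) are counted as follows:
\[
\begin{array}{ll}
 a+a' & \text{in which all hyperedges have the color of \(h\)},\\
 (1+\theta)a & \text{in which \(h\) is the only hyperedge of its color},\\
 (1+\theta)a' & \text{in which another hyperedge is the only one of its color}.
\end{array}
\]
The total is \((\theta+2)(a+a')\).
If \(\pi(h)\) has nonnegative surplus, then \((1+\theta)a\ge a+a'\).
Each of the first two kinds then accounts for at least \(|N_h|/(\theta+2)\) cycles, which gives (iii).
If \(\pi(h)\) has negative surplus, then the cycles in \(N_h\) contain only short hyperedges, and (iii) holds again.

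Let \(h_0\) be a red preimage of the hyperedge in Lemma \ref{lem:blocks}(ii).
It has \(a>0\), so it lies in a cycle.
Delete all hyperedges that lie in no cycle, and keep the connected component of \(h_0\).
This does not change \(N_h\) for any remaining \(h\).
The bounds in (i) follow from Lemmas \ref{lem:blocks} and \ref{lem:unweight}.
\end{proof}

\subsection{The Minimax Lower Bound}\label{subsec:finish}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(b)]
Choose \(p'>p\) with \(1/p'\ge1/p-\eta\).
Then \(\lambda=\lambda_p>\lambda_{p'}\).
For large \(N\), Theorem \ref{thm:example} with \(\sigma=(K/N)^{1/p'}\) gives a hypergraph with at most \(N\) cycles.
Denote its height function by \(\varphi\).

Choose \(Z\) in the Lie algebra of \(G\) with \(\|Z\|=1\).
Diagonalizing this skew-symmetric matrix shows that \(|x|/2\le\|\exp(xZ)-I\|\le|x|\) for \(|x|\le1\).
Put \(a=\min\{1,\delta/(\kappa\sigma)\}\), and consider the two ground truths
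\begin{equation}\label{eq:truths}
 g_v^{\mathrm{red}}=I,\qquad g_v^{\mathrm{blue}}=\exp(a\varphi(v)Z).
\end{equation}
Let each hyperedge report the exact ratios of the ground truth of its own color.
By \eqref{eq:metric}, a short hyperedge has corruption level at most \(\kappa a\sigma\le\delta\) under both ground truths.
For either color, let \(H_g\) consist of the short hyperedges and the hyperedges of that color.
By Theorem \ref{thm:example}(iii), both choices give \((\lambda,\delta)\)-instances, and they have the same measurements.

The corruption level of \(h_0\) is \(0\) in the red instance.
In the blue instance it is at least \(a/(2(n-1)\kappa)\), by \eqref{eq:metric}.
Every estimator therefore errs by at least \(a/(4(n-1)\kappa)\) on one of the two, and \(a\ge c\min\{1,\delta N^{1/p-\eta}\}\).
\end{proof}

These hypergraphs also have \(O(N)\) vertices and hyperedges, so the lower bound holds in terms of the total input size.

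\begin{proof}[Proof of Corollary \ref{cor:mean}]
The first assertion is Theorem \ref{thm:moment}.
Now let \(\lambda=\lambda_p\) with \(p<q\).
The mean \eqref{eq:mean} is at least \(((n+1)N)^{-1/q}\) times the maximum error, so Theorem \ref{thm:main}(b) gives the lower bound.
For the upper bound, view the errors as a vector indexed by the \((n+1)|\mathcal C|\) pairs \((C,h)\).
For \(1<p'<p\), its \(\ell^q\) norm is at most its \(\ell^{p'}\) norm, which is at most \(K\delta|\mathcal C|^{1/p'}\) by Theorem \ref{thm:moment}.
Thus \(R_q\le K\delta N^{1/p'-1/q}\), and \(p'\) may be arbitrarily close to \(p\).
The value of \(\lambda_2\) follows from Proposition \ref{prop:values}.
\end{proof}

\subsection{Independent Noise}\label{subsec:random}

The model of \cite{DK} describes the noise on good hyperedges as random, although the analysis there uses only the bound \(\delta\).
Randomness does not remove the instability.
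Let \(\nu_\delta\) be probability measures on \(G^{n-1}\), supported within distance \(\delta\) of the identity, whose left translates satisfy
\begin{equation}\label{eq:tv}
 d_{\mathrm{TV}}(\nu_\delta,g\nu_\delta)\le K\,d_{n-1}(g,1)/\delta .
\end{equation}
One example has i.i.d.\ coordinates with Haar density proportional to \(\max\{0,1-\kappa\|g-I\|/\delta\}\).

\begin{proposition}\label{prop:random}
Let \(G\) be a matrix group, let \(\lambda=\lambda_p\) with \(1<p<\infty\), let \(0<\eta<1/p\), and put \(\delta=N^{-1/p+\eta}\).
For large \(N\), there are two random instances on a hypergraph with at most \(N\) cycles, each a \((\lambda,\delta)\)-instance with probability \(1-o(1)\), such that the following holds.
Conditionally on \(H_g\), the good measurements are \(\og_h^*\xi_h\) with independent \(\xi_h\sim\nu_\delta\).
On one of the two instances, any given estimator has maximum error at least \(c\) with probability at least \(1/2\).
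\end{proposition}

\begin{proof}
Choose \(p'>p\) and \(s\) with \(1/p-\eta<s<1/p'\).
Choose \(\lambda'\in(\lambda_{p'},\lambda)\) and \(\zeta>0\) with \((1-\lambda')(1-\zeta)^n>1-\lambda\).
Apply Theorem \ref{thm:example} with \(p'\), \(\lambda'\) and \(\sigma=N^{-s}\).
Replace each vertex by \(t=\lceil\log^2N\rceil\) copies, and each hyperedge by all its \(t^n\) copies.
This preserves properties (ii) and (iii) and ensures \(|N_h|\ge t\).
For large \(N\) there are at most \(N\) cycles.

Use the ground truths \eqref{eq:truths} with \(a=1\).
Let \(P_h^{\mathrm{red}}\) and \(P_h^{\mathrm{blue}}\) be the corresponding laws of a good measurement on \(h\).
If \(h\) is not short, let \(P_h\) be the law of its own color.
If \(h\) is short, the two laws have total variation distance \(O(\sigma/\delta)\le\zeta\), by \eqref{eq:tv}.
Their maximum has mass at most \(1+\zeta\), so some probability measure \(P_h\) dominates both \((1-\zeta)P_h^{\mathrm{red}}\) and \((1-\zeta)P_h^{\mathrm{blue}}\).
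Draw the measurements independently from the laws \(P_h\).

For either color, this distribution has the following description.
A hyperedge that is not short is good exactly when it has that color.
Each short hyperedge is independently good with probability \(1-\zeta\), and is otherwise an outlier.
Distinct cycles in \(N_h\) share no hyperedge other than \(h\).
Hence the cycles counted in Theorem \ref{thm:example}(iii) are independently good for \(h\), each with probability at least \((1-\zeta)^n\).
By Hoeffding's inequality and a union bound, the condition on \(\lambda\) fails with probability at most \((n+1)Ne^{-ct}=o(1)\).
The corruption level of a copy of \(h_0\) is at most \(\delta\) in the red description, and at least \(1/(2(n-1)\kappa)-\delta\) in the blue one.
Since the data have the same law in both, the claim follows.
\end{proof}

\section{Conclusion}

The condition \(\lambda<1/(2n+1)\) in the noisy guarantee of \cite{DK} can be replaced by \(\lambda\le(n-1)/n\) if the algorithm is changed, and by no weaker bound on \(\lambda\).
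The best achievable tolerance therefore increases with the order of the measurements.
Above this threshold, noise is amplified polynomially, with an exponent that rises continuously from \(0\) to \(1\) as \(\lambda\) approaches \(n/(n+1)\).

Some questions remain.
Our examples are sparse, and the threshold may be larger for complete or random hypergraphs.
We have not decided whether the \(q\)-th power mean error is \(O(\delta)\) at the critical value \(\lambda=\lambda_q\).
Finally, Algorithm \ref{alg} needs \(\lambda\) and \(\delta\) as input, and it would be useful to attain the same rates without knowing them.

\appendix

\section{Additional Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:values}]
We write \(E_k^{(p)}\) when the exponent needs to be shown.
Inequality \eqref{eq:diam} gives \(\theta_p\ge u_1\ge n-2+2^{1-p}\).

\textit{The value at \(p=2\).}
The function \(S(x)=\sum_{i<j}(x_i-x_j)^2\) is comparable to \(\osc(x)^2\), and
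\[
 \sum_{i=1}^nS(x^{i,w})=(n-2)S(x)+(n-1)\sum_{i=1}^n(x_i-w)^2 .
\]
The last sum has minimum \(S(x)/n\).
Thus the recursion \eqref{eq:energy} multiplies \(S\) by \(n-1-1/n\), and this factor is \(\theta_2\).

\textit{The limit as \(p\to\infty\).}
Insert the same value \(w\) at every node for \(k\) rounds.
Exactly \((n-1)^k\) leaves keep a given original entry, and at most \(n^2(n-2)^k\) leaves keep two or more.
If \(\osc(x)=1\) and \(w\) is the midpoint, all other leaves have oscillation at most \(1/2\).
Hence \(\theta_p^k\le v_k\le n^2(n-2)^k+n^k2^{-p}\).
Let \(p\to\infty\), and then let \(k\to\infty\).

\textit{Comparison with \(n-1\).}
Use the same tree with root \(e_1\) and \(w\in[0,1)\).
Up to a permutation and a constant vector, a leaf that keeps exactly one original entry is \((1-w)e_1\) or \(-we_1\).
A leaf that keeps none is constant.
For the remaining leaves \(y\), inequality \eqref{eq:uv} gives \(E_l(y)\le(2n)^pE_l(e_1)\).
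Thus \(E_{k+l}(e_1)\le B\,E_l(e_1)\) for every \(l\), where
\[
 B=(n-1)^k\big((1-w)^p+(n-1)w^p\big)+n^2(2n)^p(n-2)^k .
\]
It follows that \(\theta_p^k\le B\).
Taking \(w=0\) and \(k\to\infty\) gives \(\theta_p\le n-1\), so \(\theta_1=n-1\).
If \(p>1\), then \((1-w)^p+(n-1)w^p<1\) for small \(w>0\).
For large \(k\) we then have \(B<(n-1)^k\), so \(\theta_p<n-1\).

\textit{Continuity.}
Let \(p<q\) and \(\osc(x)=1\).
An optimal tree for \(p\) shows that \(E_k^{(q)}(x)\le E_k^{(p)}(x)\).
The power mean inequality on an optimal tree for \(q\) shows that \((E_k^{(p)}(x)/n^k)^{1/p}\le(E_k^{(q)}(x)/n^k)^{1/q}\).
Hence \(n(\theta_p/n)^{q/p}\le\theta_q\le\theta_p\).
Since \(1\le\theta_p\le n\), continuity follows.

\textit{Strict monotonicity.}
It remains to treat \(1<p<q\).
Write \(\theta=\theta_p\), \(E_k=E_k^{(p)}\) and \(K=(2n)^p\).
Since \(\theta<n-1\), we can fix \(l\) with \((n-1)^l>2^pK^2\theta^l\).
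Consider an optimal tree of depth \(k\ge l\) with nonconstant root \(x\).
Give each node \(y\) of depth \(j\) the \textit{load} \(E_{k-j}(y)\).
The load of an internal node is the sum of the loads of its children.

We claim that some node \(y\) of depth at most \(l\) satisfies \(\osc(x)/4<\osc(y)\le\osc(x)/2\).
As in the proof of \eqref{eq:diam}, every internal node has \(n-1\) children with at least half its oscillation.
If the claim failed, at least \((n-1)^l\) nodes of depth \(l\) would therefore have oscillation greater than \(\osc(x)/2\).
By \eqref{eq:twosided}, their total load would be at least
\[
 (n-1)^lK^{-1}\theta^{k-l}2^{-p}\osc(x)^p>K\theta^k\osc(x)^p\ge E_k(x),
\]
which is impossible.

By \eqref{eq:twosided}, this node \(y\) has load at least \(cE_k(x)\), where \(c=4^{-p}K^{-2}\theta^{-l}\).
Its descendants have oscillation at most \(\osc(x)/2\).
With \(r=1-c(1-2^{p-q})<1\), we obtain
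\[
 \sum_{\operatorname{depth}(z)=l}\osc(z)^{q-p}E_{k-l}(z)\le r\osc(x)^{q-p}E_k(x).
\]
This also holds for a constant root.
Subtrees of an optimal tree are optimal, so the inequality can be iterated.
For \(k=il\) it gives
\[
 E_k^{(q)}(x)\le\sum_{z\text{ leaf}}\osc(z)^q\le r^i\osc(x)^{q-p}E_k^{(p)}(x).
\]
Therefore \(\theta_q^l\le r\theta_p^l\), and \(\theta_q<\theta_p\).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unweight}]
We first express \(\mu\) through a bounded set of tags.
We then build one hypergraph \(\mathcal Y\) that realizes these multiplicities, and take its product with \(\mathcal X\).
For a cycle \(C\), write \(C_i\) for its hyperedge that misses part \(i\).
Colorings of \(N_C\) are thus indexed by \(\{0,\dots,n\}\).

\textit{Step 1: tags.}
Call two cycles of \(\mathcal X\) adjacent if they share a hyperedge.
This graph has degree at most \((n+1)\Delta\).
Greedily assign to each cycle a positive integer \(k(C)\), bounded in terms of \(n\) and \(\Delta\), so that distinct cycles within distance two receive different integers.
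Label each hyperedge \(f\) by the set
\[
 \ell(f)=\{(k(C),\mu(C,\cdot)):C\in N_f\}.
\]
For each cycle \(C\), we have \(\ell(C_0)\cap\ell(C_1)=\{(k(C),\mu(C,\cdot))\}\).
Indeed, a cycle through \(C_0\) and a cycle through \(C_1\) are within distance two, and if they coincide then they equal \(C\).

A \textit{tag} is a pair consisting of a possible label and a color.
The set of tags is finite and depends only on \(n\) and \(\Delta\).
Define a function \(\widetilde\mu\) of \(n+1\) tags \((\ell_i,\chi_i)\) as follows.
If \(\ell_0\cap\ell_1\) consists of one pair \((k,\mu')\), its value is \(\mu'(\chi)\), and otherwise its value is \(0\).
Then
\begin{equation}\label{eq:tags}
 \widetilde\mu\big((\ell(C_0),\chi_0),\dots,(\ell(C_n),\chi_n)\big)=\mu(C,\chi).
\end{equation}
Embed the tags in \(\mathbb Z/q\mathbb Z\) for some integer \(q\ge\Delta\), and extend \(\widetilde\mu\) by zero.

\textit{Step 2: the right multiplicities.}
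Let \(\mathcal Y_0\) be the complete partite hypergraph in which each part is a copy of \((\mathbb Z/q\mathbb Z)^{n+1}\).
A cycle is a square matrix \((a_{ji})\), whose row \(j\) is its vertex in part \(j\).
Give the hyperedge missing row \(i\) the tag \(t_i=\sum_{j\ne i}a_{ji}\).
Call the cycle \textit{wanted} if its trace, represented in \(\{0,\dots,q-1\}\), is less than \(\widetilde\mu(t_0,\dots,t_n)\).
When the other rows are fixed, the choices of row \(i\) correspond bijectively to the values of the trace and the tags \((t_k)_{k\ne i}\).
So a hyperedge that misses part \(i\) and has tag \(t_i\) lies in exactly \(\widetilde\mu(t_0,\dots,t_n)\) wanted cycles with tags \(t_0,\dots,t_n\).

\textit{Step 3: removing the unwanted cycles.}
Let \(\mathcal U\) be the set of unwanted cycles.
For a vertex \(v\) of \(\mathcal Y_0\) and \(U\in\mathcal U\), consider functions \(z\) with values in \(\mathbb F_2\), defined on the hyperedges containing \(v\) and on one extra symbol \(*\).
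Let \(S_{v,U}\) be the space of those that satisfy
\[
 \sum_{f\in N_U,\ v\in f}z(f)=0\quad\text{if }v\in U,\qquad z(*)=0\quad\text{if }v\notin U .
\]
All these spaces have the same cardinality \(s\).
A vertex of \(\mathcal Y\) is a vertex \(v\) of \(\mathcal Y_0\) together with a choice of \(z_{v,U}\in S_{v,U}\) for every \(U\in\mathcal U\).
A lift of a hyperedge \(f\) of \(\mathcal Y_0\) is a hyperedge of \(\mathcal Y\), with the same tag, if
\begin{equation}\label{eq:parity}
 \sum_{v\in f}z_{v,U}(f)=\mathbf 1_{\{f=U_0\}}\qquad\text{for every }U\in\mathcal U .
\end{equation}
No \(U\in\mathcal U\) lifts to a cycle, because summing \eqref{eq:parity} over \(f\in N_U\) would give \(0=1\).

Now let \(C\) be wanted, \(v\in C\) and \(U\in\mathcal U\).
The cycles \(C\) and \(U\) share at most one hyperedge.
So the constraint defining \(S_{v,U}\) involves a coordinate other than the \(n\) coordinates \(z(f)\) with \(v\in f\in N_C\).
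These \(n\) coordinates can therefore be prescribed freely, each prescription leaving \(s2^{-n}\) choices.
Given a hyperedge of \(\mathcal Y\) over \(C\setminus\{v\}\), the equations \eqref{eq:parity} prescribe exactly these coordinates for each \(U\).
Hence it lies in exactly \(M=(s2^{-n})^{|\mathcal U|}\) cycles over \(C\).
Any single coordinate \(z(f)\) can also be prescribed freely, so every hyperedge of \(\mathcal Y_0\) has a lift in \(\mathcal Y\).

\textit{Step 4: the product.}
The vertices of \(\mathcal H\) are the pairs consisting of a vertex of \(\mathcal X\) and a vertex of \(\mathcal Y\) in the same part, and \(\pi\) is the first projection.
Let \(f\) and \(f'\) be hyperedges of \(\mathcal X\) and \(\mathcal Y\) that miss the same part.
They form a hyperedge of \(\mathcal H\) if the tag of \(f'\) has label \(\ell(f)\), and this hyperedge takes the color in that tag.
A cycle of \(\mathcal H\) is then a pair of cycles of \(\mathcal X\) and \(\mathcal Y\) with matching labels.
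Since \(\mathcal Y\) depends only on \(n\) and \(\Delta\), this gives (i).
Every tag occurs in \(\mathcal Y\) with every missing part, which gives (ii).
Finally, (iii) follows from \eqref{eq:tags} and the counts in Steps 2 and 3.
\end{proof}

\end{document}
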